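# Storage Placement in Distribution Networks Without a Common Load Shape

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the siting and sizing of ideal energy storage for loss minimization in a finite radial or meshed network, under a linearized power flow model without line limits. Each bus has an arbitrary load over finitely many time steps and scenarios. We attach a decreasing *depth curve* to each load and prove a sharp comparison theorem. Among all loads with given depth curves, one explicit aligned family maximizes both the avoidable loss and the marginal value of storage at every bus, for all capacities at once. This yields a formula for the minimax placement, which grows with the budget. On trees it has a threshold structure, and it uses the least total storage that guarantees a given bound on voltage swings caused by periodic real injections. We also find the largest capacity that an optimal placement can assign to each bus at a given storage price. Finally, we define a coincidence factor $\rho$ of the loads. A placement computed from the network, the curves and $\rho$ achieves at least a fraction $0.7\rho$ of the optimal loss reduction, and a fraction $\rho$ if $\rho\le 1/4$. No rule using only these data can guarantee more than $\rho$.**

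*Index Terms*—Energy storage, distribution networks, heterogeneous loads, rearrangement inequalities

## I. INTRODUCTION

The best location for a storage device depends on how all the other devices are sized and operated, and few general rules are known. Thrampoulidis et al. [1] identify generator buses that never need storage. Qin et al. [2] give conditions for submodularity of the placement value. Bose and Bitar [3] express the value of an initial investment through the variation of nodal prices. Sun et al. [4] place one battery of unlimited capacity, and [5], [6] treat stochastic control at given locations.

The closest work is that of Tang and Low [7]. For loads of a common shape on a continuous tree, they prove that loss-minimizing storage lies beyond a threshold on each path from the substation. If the shape has one peak, the scaled capacity increases towards the leaves. They show numerically that this structure can fail when shapes differ, although their placement performs well under moderate deviations, and they ask what happens for more general loads.

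This paper develops a theory for arbitrary load shapes and correlations. We retain the linearized flows and ideal storage of [7] and work with finite networks. We allow meshes, and random loads with causal operation. The difficulty is that the devices now charge at different times, so no single schedule can be rescaled from bus to bus.

There are two contributions. The first is a comparison theorem (Section III). Each load can be rearranged into a single-peak profile for which a stand-alone battery of any size has the same value. Aligning the rearranged profiles can only increase the avoidable loss and the marginal value of storage at each bus. A coincidence factor controls the loss reduction from below.

The second is a set of placement results (Section IV). We solve the aligned system, which gives the minimax placement. We then obtain sharp bounds on the optimal placement for the actual loads. We also determine how much is lost by not knowing their correlations: exactly if $\rho\le1/4$, and up to a factor $0.7$ otherwise.

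The comparison is modeled on those of Talenti [8] and Baernstein [9], and on the extremal role of comonotone risks [10]. Our decomposition of a single profile is an instance of the nonlinear spectral decomposition of [11], [12]; see [13] for the related $K$-functional. Lemma 3 is standard [14]. To our knowledge, the network comparison and its consequences for heterogeneous loads are new. Section V gives examples and Section VI concludes. Proofs are in the Appendix.

## II. PROBLEM FORMULATION

### A. Network Model

The network is connected, with substation $0$, buses $1,\dots,n$ and line resistances $r_{ij}>0$. For $f\in\mathbb R^n$, put $f_0=0$ and
$$(Lf)_i=\sum_{j\sim i}\frac{f_i-f_j}{r_{ij}} .$$
The matrix $R=L^{-1}$ is positive definite and entrywise nonnegative. Net real injections $q$ cause the power loss $q^\top Rq$. On a tree this is the linearized DistFlow loss of [7]. On a meshed network it is the loss of the resistive flow.

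Vector inequalities are entrywise, and $|B|=\sum_iB_i$.

### B. Storage Model and Load Profiles

Time is described by a finite connected graph $\mathbb T$. Each edge $e=(t,t')$ is a time step, with duration $\Delta_e>0$ and probability $P_e>0$. There are two main cases.

1. A cycle with $P_e=1$ describes deterministic *periodic* loads.
2. A scenario tree describes random loads. Functions on its vertices are exactly the causal policies. The initial state of charge is a decision variable, and the leaves may be identified with the root to impose a cyclic condition.

A *trajectory* is a real function $y$ on the vertices. Put $\dot y(e)=(y(t')-y(t))/\Delta_e$ and
$$[y,z]=\sum_eP_e\Delta_e\,\dot y(e)\dot z(e)=y^\top Qz ,$$
where $Q$ is the Laplacian of $\mathbb T$ with weights $P_e/\Delta_e$.

The state of charge at bus $i$ is a trajectory with $0\le b_i\le B_i$. There are no power limits or conversion losses.

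The background injection $p_i$ is any function on the edges. Let $\dot x_i$ be its orthogonal projection, with weights $P_e\Delta_e$, onto the derivatives of trajectories. We call $x_i$ the *load*. In the periodic case it is the running integral of $p_i$ after the mean is removed.

### C. Optimal Operation and Locational Marginal Value

Let $\langle x,x'\rangle=\sum_{i,j}R_{ij}[x_i,x'_j]$, with seminorm $\|\cdot\|$. The expected energy loss is $\|x-b\|^2$ plus a constant that storage cannot affect. With a factor $1/2$ for convenience, the *avoidable loss* and the *loss reduction* are
$$J(B)=\min_{0\le b_i\le B_i}\tfrac12\|x-b\|^2,\qquad G(B)=J(0)-J(B).$$

For a schedule $b$, put $y=R(x-b)$. Then $\dot y_i$ is the controllable part of the nodal price. On a tree with constant reactive injections, $2\dot y_i$ is also the controllable part of the squared voltage magnitude. Define
$$\Lambda(y_i)=\max_{0\le z\le1}[y_i,z]=\tfrac12\|Qy_i\|_1 .$$
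In the periodic case this is the upward variation of $\dot y_i$. For an optimal schedule, Lemma 2 gives the locational marginal value
$$\mathrm{lmv}_i(B):=\partial G/\partial B_i=\Lambda(y_i),$$
in agreement with the formula of [3] at zero capacity.

### D. Depth Curves

For $m\ge0$ and a single trajectory $y$, define
$$Z_m=\{z:0\le z\le1,\ \Lambda(z)\le m\},\qquad K_y(m)=\max_{z\in Z_m}[y,z]. \tag{1}$$
We call $m$ a *rate*. By Lemma 1, $K_y(m)=\int_0^mA_y$ for a nonnegative, nonincreasing, right-continuous function $A_y$ with finitely many steps and bounded support. This is the *depth curve* of $y$. Its initial value is $\max y-\min y$, the capacity needed to flatten $y$.

Fix such curves $A_1,\dots,A_n$, not all zero, and write
$$K_i(m)=\int_0^mA_i,\qquad S_i=A_i(0),\qquad W_i(m)=K_i(m)-mA_i(m).$$
Let $\mathcal U$ be the class of load vectors $x$, on any time graph, with $K_{x_i}\le K_i$ for every $i$. Any given load vector is covered by taking $A_i=A_{x_i}$.

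The *coincidence factor* of $x\in\mathcal U$ is
$$\rho(x)=\inf_{m>0,\ w\ge0}\frac{K_{\sum_iw_ix_i}(m)}{\sum_iw_iK_i(m)}\in[0,1],$$
where zero denominators are excluded. It is an analogue of the classical ratio of the aggregate peak to the sum of individual peaks. Loads of a common shape have $\rho(x)=1$ with respect to their own curves.

### E. The Aligned System

For $B\ge0$ and each $m$, let $u(m)$ solve the static problem
$$\min_{u\le B}\ \tfrac12(A(m)-u)^\top R\,(A(m)-u). \tag{2}$$
Let $J^\#(B)$ be the integral of its optimal value over $m>0$. Put $G^\#(B)=J^\#(0)-J^\#(B)$ and
$$\Theta(m)=\int_0^mR\,(A-u),\qquad \mathrm{lmv}^\#(B)=\nabla G^\#(B)=\Theta(\infty).$$
These quantities depend only on the network, the capacities and the individual curves.

## III. MAIN RESULTS FOR FIXED CAPACITIES

**Theorem 1** (Comparison). *Let $x\in\mathcal U$ and $B\ge0$, and let $y=R(x-b)$ for an optimal schedule $b$.*

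1. *For every bus $i$ and rate $m$, we have $K_{y_i}(m)\le\Theta_i(m)$. In particular,*
$$\mathrm{lmv}_i(B)\le\mathrm{lmv}_i^\#(B).$$
2. *We have $J(B)\le J^\#(B)$ and $G(B)\le G^\#(B)$. If $\rho(x)\ge\rho>0$, then*
$$G(B)\ge\rho^2G^\#(B/\rho).$$
3. *If $\rho(x)=1$, then $J=J^\#$ and $\mathrm{lmv}=\mathrm{lmv}^\#$ for all capacities. There is a periodic $x^\#$ with depth curves exactly $A_1,\dots,A_n$ and $\rho(x^\#)=1$.*

The first part holds bus by bus. The optimal schedules of the two systems may be entirely different, yet diversity cannot raise the marginal value at any location above its aligned value.

The theorem also explains what a depth curve measures. For one bus with unit resistance it gives
$$J(B)=\tfrac12\int_0^\infty(A_x(m)-B)_+^2\,dm .$$
Two loads therefore have the same depth curve exactly when a stand-alone battery of every size is equally valuable for both.

## IV. MAIN RESULTS FOR PLACEMENT AND SIZING

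For $w,c\in\mathbb R^n_+$, let $\phi(w;c)$ be the greatest vector satisfying $\phi\le c$ and $L\phi\le w$. Put $\nu(w;c)=w-L\phi(w;c)$. This is an obstacle problem with one unknown per bus. We write $\mu$ for the uniform price vector $c=\mu\mathbf 1$.

### A. Minimax Placement

Define
$$B^\#(c)=\int_0^\infty\nu(W(m);c)\,\frac{dm}{m^2}. \tag{3}$$
The integral is a finite sum.

**Theorem 2.** *Let $\mu>0$.*

1. *If all $c_i>0$, then $B^\#(c)$ is the unique minimizer of $\max_{x\in\mathcal U}J(B)+c^\top B$ over $B\ge0$.*
2. *$B^\#(\mu)$ is entrywise nonincreasing in $\mu$. Every budget $0<B_{\rm tot}<|S|$ equals $|B^\#(\mu)|$ for some $\mu$, and $B^\#(\mu)$ is then the unique minimax placement for that budget.*
3. *Suppose the network is a tree. Let $\kappa_i=\inf\{m:\phi_i(W(m);\mu)=\mu\}$ and $\kappa_0=\infty$. If $j$ is a child of $i$, then $\kappa_j\le\kappa_i$ and*
$$\frac{K_j(\kappa_i)}{\kappa_i}\le B_j^\#(\mu)\le\frac{K_j(\kappa_j)}{\kappa_j},$$
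*where a ratio with infinite denominator is zero.*
4. *With capacities $B^\#(\mu)$, every periodic $x\in\mathcal U$ has a feasible schedule with $\max\dot y_i-\min\dot y_i\le\mu$ at all buses, namely a loss-minimizing one. No placement of smaller total capacity admits such a schedule for every periodic $x\in\mathcal U$.*

By the third part, if a bus receives storage, then so does every downstream bus with $S_j>0$. The threshold rule thus holds for the minimax placement whatever the load shapes are. The quantity that is monotone along the feeder is the cutoff rate $\kappa_i$.

For a common shape we have $K_i=\alpha_iK_*$, and the third part gives $B_i^\#/\alpha_i\le B_j^\#/\alpha_j$. On finite trees this recovers the monotonicity of [7] without its single-peak hypothesis.

By the fourth part, on a tree the same placement is optimal for robust control of the voltage swings caused by real power.

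### B. Optimal Placement for the Actual Loads

Define
$$\bar B_i(\mu)=\max_{m>0}\frac{\nu_i(K(m);\mu)}{m}. \tag{4}$$

**Theorem 3.** *Let $x\in\mathcal U$ and $\mu>0$, and let $B^*$ minimize $J(B)+\mu|B|$.*

1. *We have $B_i^*\le\bar B_i(\mu)\le S_i$, and $\bar B_i(\mu)=0$ exactly when $B_i^\#(\mu)=0$. For each $i$, some periodic load vector in $\mathcal U$ attains $B_i^*=\bar B_i(\mu)$.*
2. *We have $RB^*\le RB^\#(\mu)$ and $|B^*|\le|B^\#(\mu)|$.*

At a given storage price, no correlation pattern can justify storage at a bus that the aligned system leaves empty, or a larger total investment. Also, no bus receives more than it needs to flatten its own load. This last bound resembles the local estimate of [15] for total variation minimization.

### C. Placement Without Knowledge of Correlations

Fix $B_{\rm tot}>0$. Let $\mathrm{OPT}=\max_{|B|\le B_{\rm tot}}G(B)$ be the loss reduction available to a planner who knows the joint loads.

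**Theorem 4.** *Let $x\in\mathcal U$ with $\rho(x)\ge\rho>0$. In parts 1 and 2, let $\mu\ge0$ be the smallest price at which the stated placement fits the budget.*

1. *The placement $B=\rho B^\#(\mu)$ satisfies*
$$G(B)\ge\frac{\rho(2-\rho)}{3-2\rho}\,\mathrm{OPT}.$$
2. *If $\rho\le1/4$, the placement $B=\frac{2\rho}{3}\bar B(\mu)$ satisfies $G(B)\ge\rho\,\mathrm{OPT}$.*
3. *For all $\rho\in(0,1)$ and $\epsilon>0$, there are a tree, depth curves and a budget with the following property. For every placement $B$ within the budget, some random loads with exactly these curves and coincidence factor $\rho$ give $G(B)\le(\rho+\epsilon)\mathrm{OPT}$.*

The factor in part 1 equals $1$ at $\rho=1$ and is at least $0.7\rho$ for $\rho\ge1/4$. It extends the robustness observed numerically in [7] to a guarantee, within the linearized model, for loads far from a common shape.

## V. EXAMPLES

### A. Line Networks

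Let $\bar r_i$ be the resistance from the substation to bus $i$ on a line. Put $h_i(m)=\sum_{j\le i}\bar r_jW_j(m)$ and $h_0=0$. Then
$$B_i^\#(\mu)=\frac1{\bar r_i}\int_0^\infty\big[(h_i(m)-\mu)_+-(h_{i-1}(m)-\mu)_+\big]\frac{dm}{m^2}.$$
To check this, let $\nu_i$ be the bracket divided by $\bar r_i$. Then $0\le\nu\le W$. The vector $R(W-\nu)$ is nondecreasing along the line, is at most $\mu$, and equals $\mu$ wherever $h_i>\mu$. Lemma 3 identifies it with $\phi$.

### B. Two Ways in Which Monotonicity Fails

Take two buses on a line with unit resistances. Let $z^{(m)}$ be the unit trapezoid of rate $m$ from Appendix B, with period $4$.

*Different shapes.* For $x=(z^{(4)},z^{(1)})$ and $0<\mu<2$, the optimum is $B^\#=(1-\mu/4,\ 1-3\mu/8)$. The inner bus receives more, although $S_1=S_2$. The cutoffs $\kappa=(4,1)$ are still monotone.

*Opposite phases.* For $x=(3z^{(1)},-z^{(1)})$ and $1/2<\mu<2$, the placement $(2-\mu,0)$ has marginal values $(\mu,|\mu-1|)$, so it is optimal. It has no storage at the leaf, but it lies below $\bar B=(3-\mu,1)$.

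## VI. CONCLUSION

For ideal storage and linearized flows, arbitrary loads are dominated by an aligned system that can be solved explicitly. Its optimal placement is minimax and bounds the true optimum. After rescaling, it achieves nearly the best guarantee available from the curves and the coincidence factor.

Three questions remain.

1. We have not determined whether the ratio $\rho$ is attainable for $1/4<\rho<1$.
2. Our worst case ranges over all of $\mathcal U$. The worst case over time shifts of fixed, differently shaped profiles may be smaller.
3. The proofs do not cover line limits, power limits, conversion losses or nonlinear power flow.

## APPENDIX

### A. Preliminary Lemmas

We use the following *maximum principle*: if $f\in\mathbb R^n$ has a positive maximum, then $(Lf)_i>0$ at some maximizer. Indeed, some maximizer is adjacent to bus $0$ or to a non-maximizer.

The definition of $\Lambda$ also gives
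$$[z,z']\le\min(m,m')\qquad(z\in Z_m,\ z'\in Z_{m'}). \tag{5}$$
We say that $z$ *conforms* to $y$ if $Qz>0$ only where $Qy>0$, and $Qz<0$ only where $Qy<0$.

**Lemma 1.** *For each trajectory $y$ there are $a_k>0$ and $\lambda_1\ge\dots\ge\lambda_\ell>0$ such that*
$$K_y(m)=\sum_ka_k\min(m,\lambda_k),\qquad \sum_ka_k=\max y-\min y,\qquad K_y(\infty)=\Lambda(y).$$
*Put $\lambda(y)=\lambda_1$, or $0$ if $y$ is constant. For $m\le\lambda(y)$, some maximizer $z$ in (1) conforms to $y$ and has $\Lambda(z)=m$.*

*Proof.* The constant case is trivial. Otherwise start with $y^1=y$. While $Qy^k\ne0$, the sets $\mathcal P_k=\{Qy^k>0\}$ and $\mathcal N_k=\{Qy^k<0\}$ are both nonempty, because $Qy^k$ sums to zero.

Let $z_k$ equal $1$ on $\mathcal P_k$ and $0$ on $\mathcal N_k$, with $Qz_k=0$ elsewhere. This harmonic extension takes values in $[0,1]$, so it conforms to $y^k$. It is nonconstant, so $Qz_k\ne0$.

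Let $a_k>0$ be the minimum of $Qy^k/Qz_k$ over the support of $Qz_k$, and put $y^{k+1}=y^k-a_kz_k$. Then $\mathcal P_{k+1}\subseteq\mathcal P_k$ and $\mathcal N_{k+1}\subseteq\mathcal N_k$, with at least one strict inclusion. The process therefore stops, and
$$y=\text{const}+\sum_{k\le\ell}a_kz_k .$$
All $z_k$ equal $1$ on $\mathcal P_\ell$ and $0$ on $\mathcal N_\ell$, which gives the formula for $\sum a_k$.

Put $\lambda_k=\Lambda(z_k)$. For $l\ge k$, nesting gives $[z_k,z_l]=\lambda_l$, and then (5) gives $\lambda_l\le\lambda_k$. By (5) again, $K_y(m)\le\sum_ka_k\min(m,\lambda_k)$.

At $m=\lambda_l$, equality is attained by $z_l$. Between consecutive rates it is attained by a convex combination of $z_l$ and $z_{l+1}$, where $z_{\ell+1}=0$. This combination conforms to $y$ and has $\Lambda=m$. For $m\ge\lambda_1$, equality is attained by $z_1$, and $[y,z_1]=\Lambda(y)$. ∎

**Lemma 2.** *Let $b$ be optimal for $B$, and put $y=R(x-b)$ and $g_i=\Lambda(y_i)$. Then $b_i=B_i$ where $Qy_i>0$, and $b_i=0$ where $Qy_i<0$. For all $B'\ge0$,*
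$$\langle x,b\rangle=\|b\|^2+g^\top B,\qquad G(B')\le\tfrac12\|b\|^2+g^\top B', \tag{6}$$
*with equality at $B'=B$. The function $G$ is concave and continuously differentiable on $\mathbb R^n_+$, with gradient $g$.*

*Proof.* The gradient of the objective in $b_i$ is $-Qy_i$. This gives the first claim and $\langle x-b,b\rangle=g^\top B$. If $b'$ is feasible for $B'$, then
$$\langle x,b'\rangle-\tfrac12\|b'\|^2=\sum_i[y_i,b_i']+\tfrac12\|b\|^2-\tfrac12\|b-b'\|^2\le g^\top B'+\tfrac12\|b\|^2 .$$
This proves (6), so $G$ is concave with supergradient $g$. The optimal schedule is unique up to additive constants, and the compact feasible set varies continuously with $B$. Hence $g$ is continuous in $B$ and is the gradient. ∎

**Lemma 3.** *For $h\in\mathbb R^n$ there is a unique $\theta(h)\ge0$ such that $s(h):=L\theta(h)-h\ge0$ and $\theta_is_i=0$ for all $i$. It is the least vector with $\theta\ge0$ and $L\theta\ge h$. The maps $\theta$ and $s$ are continuous, $\theta$ is nondecreasing, and $s$ is nonincreasing.*

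*Proof.* The conditions characterize the minimizer of the strongly convex function $\frac12\theta^\top L\theta-h^\top\theta$ over $\theta\ge0$. This gives existence, uniqueness and continuity.

Suppose $\theta'\ge0$ and $L\theta'\ge h$. Then $L(\theta-\theta')\le0$ wherever $\theta>\theta'$, so the maximum principle gives $\theta\le\theta'$. Monotonicity of $\theta$ follows.

Now let $h\le h'$. If $\theta_i(h')>0$, then $s_i(h')=0\le s_i(h)$. Otherwise $\theta_i(h)=\theta_i(h')=0$, so $(L\theta(h'))_i\le(L\theta(h))_i$, and again $s_i(h')\le s_i(h)$. ∎

The solution of (2) is $u=B-s(A-B)$, and $R(A-u)=\theta(A-B)$. Thus $u$ is nondecreasing in $A$ and vanishes when $A=0$. Moreover, $\Theta$ is nondecreasing and
$$L\Theta(m)\ge K(m)-mB. \tag{7}$$

Likewise, $\phi(w;c)=c-\theta(Lc-w)$ and $\nu(w;c)=s(Lc-w)$. We record the consequences.

- We have $\nu\ge0$, and $\nu_i>0$ implies $\phi_i=c_i$.
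- Both $\phi$ and $\nu$ are nondecreasing in $w$ and vanish at $w=0$. Also, $\phi$ is nondecreasing in $c$.
- Since $L\mathbf 1\ge0$, the vector $\nu(w;\mu)$ is nonincreasing in $\mu$. It equals $w$ at $\mu=0$ and vanishes when $Rw\le\mu\mathbf 1$.

Below, $0=m_0<m_1<\dots<m_N$ are the breakpoints of $A$. We write $A=A^k$ on $[m_{k-1},m_k)$, with $A^{N+1}=0$, and put $a^k=A^k-A^{k+1}\ge0$. Then $K(m)=\sum_ka^k\min(m,m_k)$.

### B. Proof of Theorem 1

*Part 1.* Write $K_y(m)$ for the vector $(K_{y_j}(m))_j$. We first show that
$$(LK_y(m))_i\le K_i(m)-B_i\min(m,\lambda(y_i)). \tag{8}$$
Let $m'=\min(m,\lambda(y_i))$, and take the conforming maximizer $z$ for $y_i$ at rate $m'$. Then $[y_i,z]=K_{y_i}(m)$, while $[y_j,z]\le K_{y_j}(m)$ for all $j$. Conformity and Lemma 2 give $[b_i,z]=B_im'$. Since $L_{ij}\le0$ for $j\ne i$ and $Ly=x-b$,
$$(LK_y(m))_i\le\sum_jL_{ij}[y_j,z]=[x_i-b_i,z]\le K_i(m)-B_im'.$$
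This proves (8).

The functions $f_i=K_{y_i}-\Theta_i$ are continuous and eventually constant. Suppose $\delta=\max_{i,m}f_i(m)>0$. Let $m$ be the smallest rate at which some bus attains $\delta$, and let $i$ be any bus with $f_i(m)=\delta$. For $m''<m$,
$$K_{y_i}(m'')<\delta+\Theta_i(m'')\le\delta+\Theta_i(m)=K_{y_i}(m).$$
Hence $m\le\lambda(y_i)$. By (7) and (8), $(Lf(m))_i\le0$ at every such bus, which contradicts the maximum principle. So $K_y\le\Theta$. Letting $m\to\infty$ compares the marginal values.

*Part 2.* By part 1, $G^\#-G$ is nondecreasing, and it vanishes at $B=0$. Similarly, $J^\#-J$ is nonincreasing. It vanishes for $B\ge S$, since $\max x_i-\min x_i\le S_i$. This proves both upper bounds.

By the definition of $\rho(x)$,
$$\max_{z\in Z_m}\sum_iw_i\big([x_i,z]-\rho K_i(m)\big)\ge0$$
for every probability vector $w$. The minimax theorem provides a single $\zeta_m\in Z_m$ with
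$$[x_i,\zeta_m]\ge\rho K_i(m)\quad\text{for all }i. \tag{9}$$

Let $u^k$ solve (2) with $\rho A^k$ in place of $A(m)$, and put $\delta^k=u^k-u^{k+1}\ge0$. The schedule $v_i=\sum_k\delta_i^k\zeta_{m_k}$ is feasible because $\sum_k\delta^k=u^1\le B$. Put $u(m)=\sum_{k:m_k>m}\delta^k$. Using $R\ge0$, (5) and (9),
$$\begin{aligned}G(B)&\ge\sum_k\rho K(m_k)^\top R\delta^k-\tfrac12\sum_{k,l}\min(m_k,m_l)(\delta^k)^\top R\delta^l\\&=\int_0^\infty\big(\rho A^\top Ru-\tfrac12u^\top Ru\big)\,dm=\rho^2G^\#(B/\rho).\end{aligned}$$

*Part 3.* If $\rho(x)=1$, then $G=G^\#$. The gradients then agree, and $J=G(S)-G=J^\#$.

Choose a period $T\ge4/m_1$. Let $z^{(m)}$ rise linearly from $0$ to $1$ on $|t|\le1/m$, fall linearly to $0$ on $|t-T/2|\le1/m$, and be constant otherwise. The functions $z^{(m_k)}$ are trajectories on the cycle formed by their breakpoints. Direct integration gives
$$\Lambda(z^{(m_k)})=m_k,\qquad[z^{(m_k)},z^{(m_l)}]=\min(m_k,m_l).$$
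Put $x_i^\#=\sum_ka_i^kz^{(m_k)}$. By (5), $K_{x_i^\#}\le K_i$.

Equality is attained for all buses by one test trajectory. At $m=m_l$ use $z^{(m_l)}$, and at $m=0$ use $0$. Interpolate linearly between these, and use $z^{(m_N)}$ beyond $m_N$. Hence the depth curves are $A_i$ and $\rho(x^\#)=1$. ∎

### C. Proof of Theorem 2

*Part 1.* By Theorem 1, $\max_{\mathcal U}J=J^\#$. We verify optimality for every $c\ge0$.

Let $W^k=\sum_{l\le k}m_la^l$, the value of $W$ on $[m_k,m_{k+1})$, where $m_{N+1}=\infty$. Write $\phi^k=\phi(W^k;c)$ and $\nu^k=\nu(W^k;c)$. Both sequences are nondecreasing and vanish at $k=0$. Define
$$\theta^k=\sum_{l=k}^N\frac{\phi^l-\phi^{l-1}}{m_l},\qquad u^k=\sum_{l=k}^N\frac{\nu^l-\nu^{l-1}}{m_l}.$$
Summation by parts gives $u^1=B^\#(c)=:B$. Also $\theta^k\ge0$, $u^k\le B$ and $L\theta^k=A^k-u^k$.

If $\theta_i^k>0$, then $\phi_i^{k-1}<\phi_i^N\le c_i$. So $\nu_i^l=0$ for $l<k$, and $u_i^k=B_i$. Hence $\theta^k=\theta(A^k-B)$, and
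$$\mathrm{lmv}^\#(B)=\sum_k(m_k-m_{k-1})\theta^k=\phi^N\le c. \tag{10}$$
If $B_i>0$, then $\nu_i^N>0$, so equality holds at $i$. These are the optimality conditions for the convex function $J^\#(B)+c^\top B$.

For uniqueness, minimize jointly over $B\ge0$ and the variables $u^k\le B$ of (2). Strict convexity determines the $u^k$. Positive prices then force $B_i=\max(0,u_i^1,\dots,u_i^N)$.

*Part 2.* Monotonicity and continuity follow from those of $\nu$. Since $(K/m)'=-W/m^2$,
$$\int_\kappa^\infty W(m)\frac{dm}{m^2}=\frac{K(\kappa)}\kappa . \tag{11}$$
Thus $B^\#(0)=S$, while $B^\#(\mu)=0$ for large $\mu$, so every intermediate budget occurs. A placement within that budget with no greater worst-case loss also minimizes $J^\#+\mu|B|$. By part 1 it equals $B^\#(\mu)$.

*Part 3.* Suppose $\phi_i(w;\mu)=\mu$. Raise $\phi$ to $\mu$ at all descendants of $i$. Then $L\phi$ becomes zero at the descendants, does not increase at $i$, and is unchanged elsewhere. By maximality, $\phi$ was already $\mu$ at the descendants, and $\nu=w$ there.

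Consequently $\kappa_j\le\kappa_i$, and $\nu_j(W(m);\mu)=W_j(m)$ for $m\ge\kappa_i$. In general $0\le\nu_j\le W_j$, and $\nu_j=0$ for $m<\kappa_j$. Now apply (11).

*Part 4.* For periodic loads, $\max\dot y_i-\min\dot y_i\le\Lambda(y_i)$. Theorem 1 and (10) give the first claim.

Conversely, suppose a schedule $b$ with capacities $B$ meets the bound for $x^\#$. Put $d_k=1/m_k-1/m_{k+1}$. Let $I_k^+=\{1/m_{k+1}\le|t|<1/m_k\}$, and let $I_k^-$ be its translate by $T/2$. Both have length $2d_k$, and $\dot x^\#=\pm W^k/2$ on $I_k^\pm$.

Let $\omega^k$ be the mean of $\dot b$ over $I_k^+$ minus its mean over $I_k^-$. The swing bound and the capacity bound give, respectively,
$$R(W^k-\omega^k)\le\mu\mathbf 1,\qquad\sum_{l\ge k}d_l\omega^l\le B. \tag{12}$$

Let $\psi^k$ equal $1$ on $C^k=\{i:\phi_i^k=\mu\}$, with $L\psi^k=0$ elsewhere. The sets $C^k$ increase, so the maximum principle gives $0=\psi^0\le\psi^1\le\dots\le\psi^N\le\mathbf 1$. In particular, $L\psi^k$ is nonnegative and supported on $C^k$. Multiplying the first inequality in (12) by $L\psi^k$ gives
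$$(\psi^k)^\top(W^k-\omega^k)\le(L\psi^k)^\top\phi^k=(\psi^k)^\top W^k-|\nu^k|.$$
Therefore
$$|B^\#(\mu)|=\sum_kd_k|\nu^k|\le\sum_kd_k(\psi^k)^\top\omega^k=\sum_k(\psi^k-\psi^{k-1})^\top\sum_{l\ge k}d_l\omega^l\le|B|.\qquad∎$$

### D. Proof of Theorem 3

For $m\le m_1$, the ratio in (4) equals $\nu_i(S;\mu/m)$, which is nondecreasing in $m$. For $m\ge m_N$ the ratio is nonincreasing. The maximum is therefore attained on $[m_1,m_N]$. It follows that $\bar B$ is continuous on $\mu\ge0$, with $\bar B(0)=S$.

*Part 1.* Let $y$ correspond to $B^*$. Optimality gives $\Lambda(y_i)\le\mu$, with equality if $B_i^*>0$. Thus $K_y(m)\le\mu\mathbf 1$, and (8) gives $LK_y(m)\le K(m)$. Hence
$$K_y(m)\le\phi(K(m);\mu).$$

If $B_i^*>0$, take $m=\lambda(y_i)>0$. Both vectors equal $\mu$ at $i$, so
$$K_i(m)-\nu_i(K(m);\mu)=(L\phi)_i\le(LK_y(m))_i\le K_i(m)-mB_i^*.$$
This proves $B_i^*\le\bar B_i$. Also $\nu_i\le K_i(m)\le mS_i$, so $\bar B_i\le S_i$. Since $K(\infty)=W^N$, each of $\bar B_i$ and $B_i^\#$ is positive exactly when $\nu_i(W^N;\mu)>0$.

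Let $\bar m$ attain (4) for bus $i$. By concavity of $K_j$, the loads $x_j=(K_j(\bar m)/\bar m)\,z^{(\bar m)}$ belong to $\mathcal U$. Apply Theorems 1 and 2 with their own curves. Their optimal placement is $\nu(K(\bar m);\mu)/\bar m$, which attains the bound.

*Part 2.* Put $c_i=\max(\mu,\mathrm{lmv}_i^\#(B^*))$. If $B_i^*>0$, Theorem 1 gives $\mathrm{lmv}_i^\#(B^*)\ge\mu$, so $c_i=\mathrm{lmv}_i^\#(B^*)$. Hence $B^*$ satisfies the optimality conditions for $J^\#(B)+c^\top B$, and $B^*=B^\#(c)$.

Now $R\nu(w;c)=Rw-\phi(w;c)$ is nonincreasing in $c$, and $c\ge\mu\mathbf 1$. So (3) gives $RB^*\le RB^\#(\mu)$. Multiplying by $L\mathbf 1\ge0$ compares the totals. ∎

### E. Proof of Theorem 4

Put $M=\mu B_{\rm tot}$. In parts 1 and 2, either $\mu=0$ or the budget is exhausted, so $M=\mu|B|$.

*Part 1.* Let $\hat B=B^\#(\mu)$, and let $b$ be an optimal schedule for the actual loads with capacities $\hat B$. Put
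$$E=\tfrac12\|b\|^2,\qquad E^\#=G^\#(\hat B)-\mu|\hat B|,\qquad e=\min(E,E^\#).$$
Theorem 1 and (10) give $\mathrm{lmv}(\hat B)\le\mu\mathbf 1$, so $\mathrm{OPT}\le E+M$ by (6). Since $G\le G^\#$ and $\hat B$ maximizes $G^\#-\mu|\cdot|$, we also have $\mathrm{OPT}\le E^\#+M$.

Theorem 1 gives
$$G(B)\ge\rho^2G^\#(\hat B)=\rho M+\rho^2E^\#.$$
The schedule $\rho b$ is feasible for $B$, and by (6) it gives $G(B)\ge\rho(2-\rho)E$. Therefore
$$\mathrm{OPT}\le(M+\rho e)+(1-\rho)e\le\frac{G(B)}\rho+\frac{(1-\rho)G(B)}{\rho(2-\rho)}=\frac{3-2\rho}{\rho(2-\rho)}G(B).$$

*Part 2.* Let $B^*$ minimize $J+\mu|\cdot|$, with optimal schedule $b$. If $\mu=0$, take $B_i^*=\max x_i-\min x_i$. By (6),
$$\mathrm{OPT}\le\tfrac12\|b\|^2+M,\qquad\langle x,b\rangle=\|b\|^2+\mu|B^*|.$$
By Theorem 3, or directly if $\mu=0$, we have $D:=\bar B(\mu)-B^*\ge0$. Write $\bar\nu(m)=\nu(K(m);\mu)$, let $\bar m_i$ attain (4), and put
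$$v_i=D_i\zeta_{\bar m_i},\qquad\Pi=\sum_{i,j}D_iR_{ij}\bar\nu_j(\bar m_i).$$

If $D_i>0$, then $\bar\nu_i(\bar m_i)>0$, so $(RK(\bar m_i))_i=\mu+(R\bar\nu(\bar m_i))_i$. Hence (9) gives
$$\langle x,v\rangle\ge\rho(\mu|D|+\Pi).$$
If $\bar m_j\le\bar m_i$, then $D_j\bar m_j\le\bar\nu_j(\bar m_j)\le\bar\nu_j(\bar m_i)$. By (5), this gives $\|v\|^2\le2\Pi$.

Let $\tau=2\rho/3$. The schedule $\tau(b+v)$ is feasible for $B$. Using $\|b+v\|^2\le3\|b\|^2+\frac32\|v\|^2$,
$$G(B)\ge\rho M+\Big(\tau-\frac{3\tau^2}2\Big)\|b\|^2+\Big(\frac{\tau\rho}2-\frac{3\tau^2}4\Big)\|v\|^2=\rho M+\frac{2\rho(1-\rho)}3\|b\|^2 .$$
For $\rho\le1/4$ this is at least $\rho\,\mathrm{OPT}$.

*Part 3.* Let $\mathbb T$ have one step of unit duration and four scenarios, with probabilities $\rho/2,\rho/2,(1-\rho)/2,(1-\rho)/2$. Let $\xi$ and $\xi'$ vanish at the root and have leaf values $(1,-1,1,-1)$ and $(1,-1,-1,1)$. Then
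$$K_\xi(m)=K_{\xi'}(m)=\min(2m,\tfrac12),\qquad\Lambda(\xi+\xi')=\rho .$$
The trajectory $\zeta_m=\min(1,4m)\big(\frac12+\frac14(\xi+\xi')\big)$ lies in $Z_m$, and $[\xi,\zeta_m]=[\xi',\zeta_m]=\rho K_\xi(m)$. Thus every load vector made of copies of $\xi$ and $\xi'$, with both present, has coincidence factor exactly $\rho$.

Attach $F\ge2$ laterals to the substation. Each has two buses, with inner resistance $1$ and outer resistance $\eta$. Given $B$, select a lateral that holds at most $B_{\rm tot}/F$. Give it the loads $(\xi,\xi)$, and give every other lateral $(\xi,\xi')$.

At zero capacity, the marginal values are at most $1+\eta/2$ on the selected lateral and at most $\rho+\eta/2$ elsewhere. By concavity,
$$G(B)\le(\rho+\eta/2+1/F)B_{\rm tot}.$$
Placing the whole budget at the inner bus of the selected lateral, with schedule $B_{\rm tot}(1+\xi)/2$, shows that $\mathrm{OPT}\ge B_{\rm tot}-B_{\rm tot}^2/8$. Take $\eta$, $1/F$ and $B_{\rm tot}$ small. ∎

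## REFERENCES

[1] C. Thrampoulidis, S. Bose, and B. Hassibi, "Optimal placement of distributed energy storage in power networks," *IEEE Trans. Automatic Control*, vol. 61, no. 2, 2016.

[2] J. Qin, I. Yang, and R. Rajagopal, "Submodularity of storage placement optimization in power networks," *IEEE Trans. Automatic Control*, vol. 64, no. 8, 2019.

[3] S. Bose and E. Bitar, "The marginal value of networked energy storage," arXiv:1612.01646, 2016.

[4] R. Sun, E. Wei, and L. Yi, "Optimal battery placement in power grid," arXiv:2507.10123, 2025.

[5] Y. Kanoria, A. Montanari, D. Tse, and B. Zhang, "Distributed storage for intermittent energy sources: Control design and performance limits," in *Proc. 49th Allerton Conf.*, 2011.

[6] A. Zocca and B. Zwart, "Minimizing heat loss in DC networks using batteries," arXiv:1607.06040, 2016.

[7] Y. Tang and S. H. Low, "Optimal placement of energy storage in distribution networks," *IEEE Trans. Smart Grid*, vol. 8, no. 6, 2017.

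[8] G. Talenti, "Elliptic equations and rearrangements," *Ann. Scuola Norm. Sup. Pisa*, vol. 3, 1976.

[9] A. Baernstein II, "Integral means, univalent functions and circular symmetrization," *Acta Math.*, vol. 133, 1974.

[10] J. Dhaene, M. Denuit, M. J. Goovaerts, R. Kaas, and D. Vyncke, "The concept of comonotonicity in actuarial science and finance: Theory," *Insurance Math. Econom.*, vol. 31, 2002.

[11] M. Burger, G. Gilboa, M. Moeller, L. Eckardt, and D. Cremers, "Spectral decompositions using one-homogeneous functionals," *SIAM J. Imaging Sci.*, vol. 9, 2016.

[12] L. Bungert, M. Burger, A. Chambolle, and M. Novaga, "Nonlinear spectral decompositions by gradient flows of one-homogeneous functionals," *Anal. PDE*, vol. 14, 2021.

[13] N. Kruglyak and E. Setterqvist, "Discrete taut strings and real interpolation," *J. Funct. Anal.*, vol. 270, 2016.

[14] R. W. Cottle, J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem*. Academic Press, 1992.

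[15] L. Giacomelli and M. Łasica, "A local estimate for vectorial total variation minimization in one dimension," *Nonlinear Anal.*, vol. 181, 2019.
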